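# Near-Optimal Region Identification When Smoothness Exceeds Growth: Minimax Complexity and Extremal Response Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation study can report, with error $\eta$, the designs within each tolerance $\tau\le T$ of the optimum. Zheng, Wang, Wang and Ng showed that this takes $\widetilde\Theta(\eta^{-2-d/\nu}\min\{1,KT^{d/\alpha}\})$ evaluations when the growth exponent $\alpha$ exceeds the smoothness $\nu$, where $K$ is a covering parameter. We determine the minimax complexity for $2\le\alpha<\nu$, on a cube of dimension $d\ge2$ and for every fixed $K$. For $K\ge2$ it is
$$\widetilde\Theta\big(\eta^{-2}+\eta^{-2-(d-1)/\nu}\,T^{(d-1)/a}+\eta^{-2-d/\nu}\,T^{\gamma}\big),$$
with explicit exponents $a$ and $\gamma$. The exponent $\gamma$ is discontinuous in $\alpha$. When the near-optimal designs are interior, it depends on how $\alpha$ rounds down to multiples of 2 and of 4, and it equals $d/\alpha$ only when $\alpha$ is an even integer. Fixing the tolerance in advance removes exactly the third term, whereas for $\alpha>\nu$ we show that it saves at most logarithmic factors. For $K=1$ the rate $\eta^{-2}$ can be beaten, and knowing the optimizer can reduce the cost to a constant.

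## 1. Introduction

A manager who will trade simulated performance against another criterion needs the acceptable region $\mathcal S_\tau=\{x:f^\star-f(x)<\tau\}$, often for many tolerances $\tau$. Zheng et al. (2026) formulated this task for a Matérn response surface of smoothness $\nu$ whose $u$-near-optimal designs are covered by $K$ balls of radius of order $u^{1/\alpha}$. For $\alpha>\nu$ they found its minimax cost, attained it with a procedure called SASORI, and showed that revealing the optimizer does not lower it.

The condition $\alpha>\nu$ describes flat peaks on rough surfaces. A smooth surface with quadratic peaks has $\alpha=2<\nu$, as in the experiments of that paper, where $\nu=5/2$. No lower bound for region identification was given in this regime. For a single prespecified tolerance, the paper's general bounds differ by a factor $\eta^{-1/\nu}$, and it lists matching bounds as an open problem. We address three questions.

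- Q1: *What does region identification cost when $\alpha<\nu$?*
- Q2: *How much is saved by fixing the tolerance before sampling?*
- Q3: *Can the regions ever be a by-product of optimization?*

One might expect to answer Q1 by keeping the volume factor $T^{d/\alpha}$. However, the surface $-\|x\|^\alpha$ that produces this factor is not smooth enough unless $\alpha$ is an even integer, and in general nothing can replace it. Our contributions are as follows.

1. **Geometry of near-optimal sets.** We find the largest possible volume of a near-optimal set, and its largest covering number at every scale, up to a logarithm (Proposition 3.1 and Theorem 5.1). The extremal sets include thin spherical shells. For interior peaks, the upper bound rests on a two-point argument: of any two near-optimal designs, at least one lies where the set is thin along the chord joining them.

2. **Evaluation complexity (Q1).** We prove matching bounds for $2\le\alpha<\nu$ (Corollary 5.1). In contrast to the case $\alpha>\nu$, the exponents depend on whether peaks may approach the boundary.

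3. **A prespecified tolerance (Q2).** For $2\le\alpha<\nu$, the minimax exponent of $1/\eta$ is $2+(d-1)/\nu$, with no regularity assumption on the tolerance boundary. For $\alpha>\nu$ it is $2+d/\nu$, so the earlier lower bound is not tight (Theorem 3.3).

4. **The value of the optimizer (Q3).** For $K\ge2$, knowing the optimizer does not change the rate. For $K=1$ it can, and we determine by how much for interior peaks (Theorems 3.2 and 5.2).

Adaptive refinement by local estimates is standard in level-set estimation and optimization (Minsker, 2013; Wang et al., 2018; Shekhar and Javidi, 2019), and our first algorithm is of that kind. Wang et al. (2018) assume that covers of near-optimal sets are comparable to their volumes, which fails for thin shells. The reduction from $d$ to $d-1$ was known under conditions on the level set (Bachoc et al., 2021; Zheng et al., 2026, Example 5.1). Our second algorithm borrows wide-stencil derivative estimation from Polyak and Tsybakov (1990), whose exponent it recovers when $\alpha=2$ and $\eta\asymp T$.

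On the geometric side, our shells are related to the example of Varchenko (1976), in which a lower-order perturbation worsens a real singularity. Theorem 5.1(d) is a finite-smoothness version, with a logarithmic loss, of a theorem of Batchourine and Fefferman (2007). We do not know of an earlier source for the exponent $\gamma$ or the two-point argument.

Section 2 gives the model, Section 3 the lower bounds, Section 4 the procedures, and Section 5 their guarantees. Section 6 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Model and Region Guarantees

Let $\mathcal X=[0,1]^d$ with $d\ge2$. An evaluation at an adaptively chosen $x$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. Write $\Delta=f^\star-f$ for the gap, $\mathcal S_\tau=\{\Delta<\tau\}$ and $\mathcal S_{u+}=\{\Delta\le u\}$. Let $\mathcal N(E,r)$ be the least number of closed balls of radius $r$ covering $E$. The Matérn space $\mathcal H$ consists of the restrictions to $\mathcal X$ of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2004).

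The class of Zheng et al. (2026) and its interior subclass are
$$\mathcal F_K=\{f:\|f\|_{\mathcal H}\le B,\ \ \mathcal N(\mathcal S_{u+},c_\rho u^{1/\alpha})\le K\text{ for }0<u\le u_0\},$$
$$\mathcal F_K^\circ=\{f\in\mathcal F_K:\mathcal S_{u_0+}\subseteq[1/4,3/4]^d\}.$$
We write $\mathcal F$ for either class.

A procedure is *valid* for a set of tolerances if, for every $f\in\mathcal F$, with probability at least $1-\delta$ its output satisfies
$$I_\tau\subseteq\mathcal S_\tau\subseteq O_\tau,\qquad O_\tau\setminus I_\tau\subseteq\{|\Delta-\tau|\le\eta\}\tag{1}$$
for all $\tau$ in that set. Let $n_{\rm all}$ and $n_{\rm one}$ be the smallest deterministic budgets of procedures valid for $(0,T]$ and for $\{T\}$, respectively. Clearly $n_{\rm one}\le n_{\rm all}$.

The following assumption holds throughout, except in Theorem 3.3.

**Assumption 2.1.** We have $2\le\alpha<\nu$. The parameters $d,\nu,\alpha,c_\rho,u_0,\sigma,K,B$ and the kernel are fixed, and $B\ge B_0$ for a constant $B_0$ determined by the others. Moreover, $0<T\le T_0$ for a small fixed $T_0$, $0<\eta\le T/4$, and $0<\delta\le1/10$.

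A condition on $B$ is needed because the class is empty for small $B$. Constants $c,C$ depend only on the fixed parameters, including $K$. Tildes hide powers of $\log(1/\eta)$, and $L_\delta=\log(1/\delta)$.

### 2.2 The Exponents

Define the integers
$$p=\lfloor\alpha\rfloor,\qquad k=2\lfloor\alpha/2\rfloor,\qquad m=2\lfloor\alpha/4\rfloor .$$
The diameter exponent $a$ and the volume exponent $\gamma$ are as follows.

| Class | $a$ | $\gamma$ |
|---|---|---|
| $\mathcal F_K^\circ$, $\alpha<4$ | $2$ | $\dfrac d2$ |
| $\mathcal F_K^\circ$, $\alpha\ge4$ | $\alpha$ | $\min\Big\{\dfrac dk,\ \dfrac d\alpha+\dfrac{\alpha-k}{\alpha m}\Big\}$ |
| $\mathcal F_K$ | $\alpha$ | $\dfrac d\alpha+\dfrac{\alpha-p}{\alpha k}$ |

In every case $2\le a<\nu$ and $\gamma\ge d/a$. The rates are
$$\Psi_{\rm one}=\eta^{-2}+\eta^{-2-(d-1)/\nu}T^{(d-1)/a},\qquad \Psi_{\rm all}=\Psi_{\rm one}+\eta^{-2-d/\nu}T^\gamma,$$
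$$\Psi_i=\big(T^{i/a}/\eta\big)^{2\nu/(\nu-i)},\qquad i=1,2.$$

### 2.3 Smoothness

Fix $\theta$ with $\alpha<\theta<\min\{\nu,p+1\}$. Let $P_x$ be the Taylor polynomial of $\Delta$ of degree $p$ at $x$. The Sobolev embedding gives
$$|\partial^\beta(\Delta-P_x)(y)|\le C\|y-x\|^{\theta-|\beta|},\qquad |\beta|\le p,\quad x,y\in\mathcal X.\tag{2}$$
For any $\nu>0$, Fourier scaling gives
$$\|\varphi((\cdot-z)/h)\|_{\mathcal H}\le Ch^{-\nu}\|\varphi\|_{H^{\nu+d/2}},\qquad 0<h\le1.\tag{3}$$

All cubes below are axis-parallel. Put $q=\lceil\nu\rceil$, and let $\Pi_Q$ be tensor-product polynomial interpolation at $(q+1)^d$ equispaced nodes of a cube $Q$.

**Lemma 2.1.** If $Q\subseteq\mathcal X$ has side $h$ and $|\beta|\le2$, then $\sup_Q|\partial^\beta(f-\Pi_Qf)|\le Ch^{\nu-|\beta|}\|f\|_{\mathcal H}$.

## 3. The Unavoidable Cost of Smooth Regions

A near-optimal set can be wide without the surface being flat across it. The following polynomial surfaces have this property.

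**Example 3.1 (Tilted ridges).** Let $A$ be a large constant and $R=(T/A)^{1/a}$.

- For $\mathcal F_K^\circ$, let $o$ be the center of $\mathcal X$ and $Z=\{\|x-o\|=R\}$. Put $W=0$ if $\alpha<4$, and otherwise
$$W(x)=(\|x-o\|^2-R^2)^m\,\|x-o\|^{k-2m}.$$
- For $\mathcal F_K$, let $o=0$, $\ell(x)=x_1+\dots+x_d$, $Z=\{x\in\mathcal X:\ell(x)=R\}$, and
$$W(x)=(\ell(x)-R)^k\,\ell(x)^{p-k}.$$

For $y\in Z$, the response surface is $-G_y$, where
$$G_y(x)=A\big[W(x)+R^{a-2}\|x-y\|^2\big].$$
The term $W$ creates a ridge along $Z$. The second term tilts it just enough for the covering condition to hold.

**Proposition 3.1.**

(a) For $y\in Z$, we have $G_y(y)=0$ and $G_y(x)\ge c_0A\|x-y\|^\alpha$ on $\mathcal X$, where $c_0>0$ depends only on $d$ and $\alpha$.

(b) Let $y=o+Re_1$. In the three rows of the table, the volume of $\{G_y\le T/2\}$ is at least $cT^{d/2}$, $cT^{d/\alpha+(\alpha-k)/(\alpha m)}$ and $cT^{d/\alpha+(\alpha-p)/(\alpha k)}$, respectively.

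(c) For the same $y$, every $t\in[T/2,T]$ and every $h>0$, we have $\mathcal N(\{G_y=t\},h)\ge c(T^{1/a}/h)^{d-1}$.

**Theorem 3.1 (Minimax lower bounds).** Suppose that $K\ge2$ or $\eta\le T^{\nu/a}$. Then
$$n_{\rm all}\ge c\,\Psi_{\rm all}L_\delta,\qquad n_{\rm one}\ge c\,\Psi_{\rm one}L_\delta .$$
Both bounds hold even if the procedure is told the maximizer and the optimal value.

The three terms of $\Psi_{\rm all}$ pay for one comparison of heights, for the surface area of the region, and for its volume. The first charge can be avoided when there is one cluster of near-optimal designs and its diameter is below the resolution $\eta^{1/\nu}$.

**Theorem 3.2 (One cluster).** Suppose that $K=1$ and $\eta\ge T^{\nu/a}$. Then $n_{\rm one}\ge c\,\Psi_1L_\delta$. If the maximizer and the optimal value are given, at least $c\,\Psi_2L_\delta$ evaluations are still needed.

For a single tolerance and $\alpha>\nu$, Theorem 3.2 of Zheng et al. (2026) gives the exponent $2+(d-1)/\nu$. In that regime a surface can have a plateau just inside the acceptance threshold, which yields a stronger bound.

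**Theorem 3.3 (One tolerance when $\alpha>\nu$).** Let $\alpha>\nu>0$ and $B>0$. There are $K_0,T_0,c>0$ such that, on $\mathcal F_K$ and uniformly over $K\ge K_0$, $T\le T_0$, $\eta\le T/4$ and $\delta\le1/10$,
$$n_{\rm one}\ge c\,\eta^{-2-d/\nu}\min\{1,KT^{d/\alpha}\}\,L_\delta .$$

Up to logarithms, this equals the upper bound on $n_{\rm all}$ in Corollary 5.1 of that paper, which is stated for $\eta\le T/128$.

## 4. Adaptive Sampling by Local Interpolation

To *fit* a cube $Q$ of side $h$, evaluate each of its nodes $\lceil2\sigma^2h^{-2\nu}\Lambda\rceil$ times and interpolate the averages, obtaining $\widehat f_Q$. Here $\Lambda=\log(2N_0/\delta)$, where $N_0$ bounds in advance the total number of nodes used. By a Gaussian union bound and Lemma 2.1, with probability at least $1-\delta$ every fit satisfies
$$\sup_Q|\partial^\beta(\widehat f_Q-f)|\le C_0h^{\nu-|\beta|},\qquad|\beta|\le2.\tag{4}$$

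Put $\varepsilon_l=2C_02^{-l\nu}$, and let $L$ be the first level with $\varepsilon_L\le\eta/2$. We may take $N_0=3(q+1)^d2^{Ld}$. Faces are assigned so that the dyadic cubes of successive levels form nested partitions of $\mathcal X$.

**Algorithm 1 (Dyadic refinement).** The inputs are $\eta$ and a set $\mathcal T$ containing $0$. Use $\mathcal T=[0,T]$ for all tolerances and $\mathcal T=\{0,T\}$ for one. Set $D_0=\mathcal X$. For $l=0,\dots,L$:

1. Fit each level-$l$ cube in $D_l$, obtaining a piecewise polynomial $\widehat f_l$.
2. Set $\widehat\Delta_l=\sup_{D_l}\widehat f_l-\widehat f_l$. Call $x\in D_l$ *unresolved* if $\operatorname{dist}(\widehat\Delta_l(x),\mathcal T)\le\varepsilon_l$.
3. Let $D_{l+1}$ be the union of the level-$(l+1)$ cubes containing an unresolved point.

With $l(x)$ the last level $l\le L$ such that $x\in D_l$, return
$$I_\tau=\{x:\widehat\Delta_{l(x)}(x)+\varepsilon_{l(x)}<\tau\},\qquad O_\tau=\{x:\widehat\Delta_{l(x)}(x)-\varepsilon_{l(x)}<\tau\}.$$

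For $K=1$, Theorem 5.1(a) below and the boundedness of $\mathcal X$ give a constant $C_1$ with
$$\operatorname{diam}\mathcal S_{u+}\le C_1u^{1/a}\quad\text{for all }u\ge0.\tag{5}$$

**Algorithm 2 (One wide stencil, for $K=1$).** Let $i=1$ if the maximizer $x^\star$ is unknown, and $i=2$ if it is given and $\mathcal F=\mathcal F_1^\circ$. Set $H=\kappa(\eta/T^{i/a})^{1/(\nu-i)}$ for a small constant $\kappa$.

1. If $i=1$, run Algorithm 1 with $\mathcal T=\{0\}$ and $H^\nu$ in place of $\eta$, and let $z$ be an unresolved point of the last level. If $i=2$, let $z=x^\star$.
2. Fit a cube $Q\subseteq\mathcal X$ of side $4C_1H$ that contains all designs within $2C_1H$ of $z$.
3. On $Q$, set
$$\widehat\Delta(x)=\begin{cases}\max_Q\widehat f_Q-\widehat f_Q(x),&i=1,\\ \widehat f_Q(z)+\nabla\widehat f_Q(z)\cdot(x-z)-\widehat f_Q(x),&i=2.\end{cases}$$
4. Return $I_\tau=\{x\in Q:\widehat\Delta(x)+\eta/2<\tau\}$ and $O_\tau=\{x\in Q:\widehat\Delta(x)-\eta/2<\tau\}$.

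## 5. Theoretical Guarantees

### 5.1 Geometry of Near-Optimal Sets

The next theorem shows that the ridges of Example 3.1, together with the round peak $-\|x-o\|^k$, are extremal.

**Theorem 5.1.** There is $u_1>0$ such that the following hold for $f\in\mathcal F$, $0<u\le u_1$ and $0<h\le1/2$.

(a) The set $\mathcal S_{u+}$ is a union of at most $K$ sets of diameter at most $Cu^{1/a}$.

(b) $\operatorname{vol}\mathcal S_{u+}\le Cu^\gamma\log(1/u)$. The logarithm can be omitted unless $\mathcal F=\mathcal F_K^\circ$ and $dm=k$.

(c) $\mathcal N(\mathcal S_{u+},h)\le C\big[1+(u^{1/a}/h)^{d-1}+u^\gamma h^{-d}\log(1/u)\big]$.

(d) For fixed $\lambda>0$ and every $\tau$,
$$\mathcal N\big(\{x\in\mathcal S_{u+}:|\Delta(x)-\tau|\le\lambda h^\nu\},h\big)\le C\log^C(4/h)\big[1+(u^{1/a}/h)^{d-1}\big].$$

For example, for interior peaks in dimension three the volume exponent is:

| $\alpha$ | $[2,4)$ | $[4,6)$ | $[6,8)$ | $[8,10)$ | $[10,12)$ |
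|---|---|---|---|---|---|
| $\gamma$ | $\frac32$ | $\frac12+\frac1\alpha$ | $\frac12$ | $\frac14+\frac1\alpha$ | $\frac14+\frac1{2\alpha}$ |

At $\alpha=5$, the covering condition alone suggests volume $u^{0.6}$ and a round peak gives $u^{0.75}$. The true worst case is $u^{0.7}$.

### 5.2 Evaluation Complexity

**Theorem 5.2.**

(a) Algorithm 1 gives $n_{\rm all}=\widetilde O(\Psi_{\rm all}L_\delta)$ and $n_{\rm one}=\widetilde O(\Psi_{\rm one}L_\delta)$.

(b) If $K=1$ and $H\ge T^{1/a}$, Algorithm 2 is valid for $(0,T]$. It uses $\widetilde O(\Psi_1L_\delta)$ evaluations when $i=1$ and $O(\Psi_2L_\delta)$ when $i=2$.

If $\eta\ge T^{\nu/a}$ but $H<T^{1/a}$, then $\eta\asymp T^{\nu/a}$ and $\Psi_{\rm all}\asymp\Psi_i$, so part (a) covers that range. Together with Theorems 3.1 and 3.2, this gives the minimax rates.

**Corollary 5.1.** If $K\ge2$ or $\eta\le T^{\nu/a}$, then
$$n_{\rm all}=\widetilde\Theta(\Psi_{\rm all}L_\delta),\qquad n_{\rm one}=\widetilde\Theta(\Psi_{\rm one}L_\delta),$$
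whether or not the maximizer is given. Otherwise both budgets are $\widetilde\Theta(\Psi_1L_\delta)$, and on $\mathcal F_1^\circ$ both fall to $\widetilde\Theta(\Psi_2L_\delta)$ when the maximizer is given.

**Example 5.1.** Take interior peaks with $\alpha=2$, $\nu=5/2$ and $\eta=T/10$. Fix $\delta$ and let $T\to0$. For $K\ge2$ the cost is $\widetilde\Theta(T^{-2})$, with or without the optimizer. For $K=1$ it is $\widetilde\Theta(T^{-5/3})$, and it drops to $O(1)$ once the optimizer is known. In this last case the regions are a by-product of exact optimization.

**Remark 5.1 (Screening).** By Lemma B.3 of Zheng et al. (2026), a SASORI phase of accuracy $\varepsilon$ costs $\widetilde O(J\varepsilon^{-2})$ at fixed confidence if $J$ balls of radius $\varepsilon^{1/\nu}$ cover $\mathcal S_{(T+C\varepsilon)+}$. Theorem 5.1(c) therefore shows that SASORI also attains $\widetilde O(\Psi_{\rm all})$. Beating $\eta^{-2}$, however, requires evaluating clearly unacceptable designs. The surfaces tested in Appendix A.3 differ by $O(\eta)$ on $\mathcal S_{CT}$, so a procedure confined to that set needs $\Omega(\eta^{-2})$ evaluations.

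## 6. Conclusions and Discussion

When smoothness exceeds growth, the covering condition forces a derivative of order at most $\alpha$ to stay away from zero near the optimum. The near-optimal set then behaves like a sublevel set of a nonnegative polynomial. Its size is governed by the even multiplicities of zeros, and plateaus are impossible. These two facts explain the rounded exponents and the saving from a prespecified tolerance.

Our constants depend on $K$, so the sharp dependence on a growing $K$ is not determined here. We have not treated $\alpha=\nu$, or peaks on a curved boundary, and we have not optimized the logarithms.

## References

Bachoc, F., Cesari, T., and Gerchinovitz, S. (2021). The sample complexity of level set approximation. *AISTATS*.

Batchourine, P., and Fefferman, C. (2007). The volume near the zeroes of a smooth function. *Rev. Mat. Iberoam.* 23, 259–267.

Brudnyi, Yu., and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

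Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 981–1015.

Friedland, O., and Yomdin, Y. (2013). Vitushkin-type theorems. arXiv:1302.5373.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Minsker, S. (2013). Estimation of extreme values and associated level sets of a regression function via selective sampling. *COLT*.

Polyak, B., and Tsybakov, A. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26.

Shekhar, S., and Javidi, T. (2019). Multiscale Gaussian process level set estimation. *AISTATS*.

Varchenko, A. (1976). Newton polyhedra and estimation of oscillating integrals. *Funct. Anal. Appl.* 10, 175–196.

Wang, Y., Balakrishnan, S., and Singh, A. (2018). Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.

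Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Zheng, Y., Wang, H., Wang, W., and Ng, S. H. (2026). Simultaneous near-optimal region identification in continuous simulation optimization: Minimax complexity and adaptive sampling. arXiv:2611.13489.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Proposition 3.1

Take $T_0$ small enough that $R\le1/8$. Since $m$, $k$ and $k-2m$ are even, $W$ is a polynomial that is nonnegative on $\mathcal X$ and vanishes on $Z$. Also $\|y-o\|\le R$ for $y\in Z$.

(a) If $W=0$, then $G_y=A\|x-y\|^2$ and the claim is immediate. Otherwise $a=\alpha$. When $\|x-o\|\le2R$, we have $\|x-y\|\le3R$, so $R^{\alpha-2}\|x-y\|^2\ge3^{2-\alpha}\|x-y\|^\alpha$.

When $\|x-o\|>2R$, the spherical ridge has $W\ge(3/4)^m\|x-o\|^k$. The corner ridge has $W\ge2^{-k}\|x-o\|^p$, because $\ell(x)\ge\|x\|$. The claim follows from $k\le p\le\alpha$ and $\|x-y\|\le\frac32\|x-o\|\le\frac32\sqrt d$.

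(b) Let $Z'=\{z\in Z:\|z-y\|\le R/4\}$. Its projection along $e_1$ has $(d-1)$-dimensional measure at least $cR^{d-1}$. For $w\le R/4$, the set $Z'+[0,w]e_1$ therefore has volume at least $cwR^{d-1}$. It lies in $\mathcal X$, within $R/2$ of $y$.

On this set, in the three cases, we have $W=0$, $W\le Cw^mR^{k-m}$ and $W\le Cw^kR^{p-k}$. Choose, respectively,
$$w=R/4,\qquad w=cR^{1+(\alpha-k)/m},\qquad w=cR^{1+(\alpha-p)/k}.$$
Then $W\le R^a/4$, so $G_y\le T/4+T/4$. Since $R\asymp T^{1/a}$, the volumes are as claimed.

(c) We have $G_y\le T/16$ on $Z'$. By (a), $G_y>T$ on the face $x_1=1$ when $T_0$ is small. By continuity, the projection of $\{G_y=t\}$ along $e_1$ contains that of $Z'$. Comparing $(d-1)$-dimensional measures proves the claim. ∎

### A.2 Proof of Theorem 3.1

We use the standard change-of-measure argument (Kaufmann et al., 2016), as in Zheng et al. (2026).

**Lemma A.1.** Let $f_0,\dots,f_M\in\mathcal F$ have gaps $\Delta_0,\dots,\Delta_M$. Suppose that $|f_j-f_0|\le b$ and that the sets $\{f_j\ne f_0\}$ are disjoint. Suppose also that $\Delta_0(z_j)=\tau_j-2\eta$ and $\Delta_j(z_j)=\tau_j$ for some points $z_j$. Then a procedure valid for $\tau_1,\dots,\tau_M$ needs at least $cMb^{-2}L_\delta$ evaluations.

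*Class membership.* Put $\mu=\max\{c_\rho^{-\alpha},8^\alpha u_0\}$. Suppose that $G$ has minimum zero, $\|G\|_{\mathcal H}\le B$, and
$$G\ge\mu\operatorname{dist}(\cdot,Y)^\alpha\quad\text{for a set }Y\text{ of at most }K\text{ points}.\tag{6}$$
Then $-G\in\mathcal F_K$. If $Y$ lies within $1/8$ of the center of $\mathcal X$, then $-G\in\mathcal F_K^\circ$.

Fix $A=\max\{4^\alpha,2^\alpha\mu/c_0\}$, so that $G_y$ satisfies (6). Every surface in this subsection and the next is a polynomial with bounded degree and coefficients, plus a perturbation whose norm is bounded by (3). These bounds do not depend on $B$, $T$ or $\eta$. We take $B_0$ larger than all the resulting norms.

*Bumps.* Let $h=\frac12A^{-1/a}\eta^{1/\nu}$. Fix a smooth $\psi$ supported in the open unit ball, with $0\le\psi\le\psi(0)=1$. Let $G$ be a baseline satisfying (6), with unique zero $y$. Let $z_1,\dots,z_M$ be $2h$-separated points at distance at least $h$ from $y$, with $G(z_j)\le T-2\eta$. Set
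$$f_0=-G,\qquad f_j=-G-2\eta\,\psi((\cdot-z_j)/h),\qquad\tau_j=G(z_j)+2\eta .$$
All these surfaces have the unique maximizer $y$ and maximum zero. Their gaps are at least $G$, so they belong to the class. Lemma A.1 gives
$$n_{\rm all}\ge cM\eta^{-2}L_\delta,\tag{7}$$
even when $(y,0)$ is revealed. The same bound holds for $n_{\rm one}$ if $G(z_j)=T-2\eta$ for all $j$.

*The first term.* If $K\ge2$, fix distinct points $y,z$ within $1/8$ of the center and take
$$G(x)=C\|x-y\|^2\|x-z\|^2+(T-2\eta)\frac{\|x-y\|^2}{\|z-y\|^2}.$$
This satisfies (6) with $Y=\{y,z\}$ for large $C$, and $\|z-y\|\ge h$ for small $T_0$.

If instead $\eta\le T^{\nu/a}$, then $h\le R/2$. Take $G=G_y$ with $y=o+Re_1$, and choose $z\in Z$ with $\|z-y\|^2=(1-2\eta/T)R^2\ge R^2/2$.

In both cases $G(z)=T-2\eta$. Hence (7) holds for $n_{\rm one}$ with $M=1$.

*The other terms.* A maximal $2h$-separated subset of a set $E$ has at least $\mathcal N(E,2h)$ points, and at most one of them is closer than $h$ to $y$. Having settled $M=1$, we may therefore use $M=\mathcal N(E,2h)$ in (7), after halving $c$.

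The choice $E=\{G_y=T-2\eta\}$ and Proposition 3.1(c) give the second term of $\Psi_{\rm one}$. For $\Psi_{\rm all}$, take $E=\{G\le T/2\}$, where $G$ is $G_y$ or, for the interior class, a fixed multiple of $\|x-o\|^k$. By Proposition 3.1(b), one of these choices has $\operatorname{vol}E\ge cT^\gamma$. Then $\mathcal N(E,2h)\ge cT^\gamma h^{-d}$. ∎

### A.3 Proof of Theorem 3.2

On a great circle of the sphere $Z$, or on an edge of the simplex $Z$, choose $z,y_0,y_1$ with
$$\|z-y_0\|^2=(1-2\eta/T)R^2,\qquad\|z-y_1\|=R,\qquad\|y_1-y_0\|\le CR\eta/T .$$
Then $G_{y_0}(z)=T-2\eta$ and $G_{y_1}(z)=T$.

For $i=1,2$, let $H_i=(\eta/T^{i/a})^{1/(\nu-i)}$. Since $T^{\nu/a}\le\eta\le T$, we have $4R\le T^{1/a}\le H_i\le1$. Moreover, $\eta(H_i/R)^i\asymp H_i^\nu$.

Let $\chi$ be smooth with values in $[0,1]$, equal to one on the unit ball and zero outside the ball of radius 2. Put $\chi_i=\chi((\cdot-o)/H_i)$ and
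$$f_0=-G_{y_0},\qquad f_1=f_0-\chi_1\,(G_{y_1}-G_{y_0}),\qquad f_2=f_0-2\eta\,\chi_2\,\frac{\|x-y_0\|^2}{\|z-y_0\|^2}.$$

The function
$$G_{y_1}(x)-G_{y_0}(x)=TR^{-2}\,(2x-y_0-y_1)\cdot(y_0-y_1)$$
is affine, has slope $O(\eta/R)$, and vanishes at a point within $R$ of $o$. Thus, for both values of $i$,
$$f_i-f_0=H_i^\nu\,\varphi((\cdot-o)/H_i),$$
where $\varphi$ has fixed support and uniformly bounded derivatives of each order. By (3) this perturbation has bounded norm, and $|f_i-f_0|\le CH_i^\nu$.

The function $-f_1$ is a pointwise convex combination of $G_{y_0}$ and $G_{y_1}$, and it vanishes at $y_1$. Wherever $\chi_1<1$, we have $\|x-o\|\ge4R$ and hence $\|x-y_0\|\ge\frac12\|x-y_1\|$. So $-f_1\ge2^{-\alpha}c_0A\|x-y_1\|^\alpha$, which gives (6). Also $-f_2\ge G_{y_0}$, with equality at $y_0$. Thus $f_2$ belongs to the class and has the same maximizer and maximum as $f_0$.

Both $f_1$ and $f_2$ have gap $T$ at $z$. Lemma A.1 with $M=1$, applied to each pair $(f_0,f_i)$, gives the bound $cH_i^{-2\nu}L_\delta=c\Psi_iL_\delta$. ∎

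### A.4 Proof of Theorem 3.3

For $K\ge K_0$ and $T\le T_0$, Appendix B.1 of Zheng et al. (2026) supplies a surface
$$g(x)=-T(\|x-x^\star\|/R)^\alpha\in\mathcal F_K,\qquad\|g\|_{\mathcal H}\le B/2 .$$
Here $R^d\asymp\min\{1,KT^{d/\alpha}\}$ uniformly in $K$, and the ball of radius $R$ about $x^\star$ lies in $\mathcal X$. In particular, $R\ge cT^{1/\alpha}$.

Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $\{0<\|v\|^\alpha<1/2\}$ and equal to one on some ball. With $v=(x-x^\star)/R$, put
$$G=-g+T\chi(v)\big(1-2\eta/T-\|v\|^\alpha\big).$$
The added term is nonnegative and vanishes at $x^\star$. By (3), its norm is at most $CTR^{-\nu}\le CT^{1-\nu/\alpha}\le B/4$ for small $T_0$. Moreover, $G=T-2\eta$ on a ball $E$ of radius $cR$ at distance at least $cR$ from $x^\star$.

Use the bumps of Appendix A.2 with $h=C\eta^{1/\nu}$, where $C$ makes their norms at most $B/4$. Since $h/R\le CT^{1/\nu-1/\alpha}$ is small, $E$ contains $M\ge c(R/h)^d$ admissible centers. All the resulting gaps are at least $-g$, so the covering condition is inherited from $g$. Lemma A.1 completes the proof. ∎

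### A.5 Proof of Theorem 5.1

We use three published facts about polynomials of degree at most $p$. Their constants depend only on $p$ and $d$.

- **(P1) Van der Corput's sublevel estimate** (Carbery et al., 1999). For univariate $g$ and $j\ge1$, the set $\{|g|\le\epsilon,\ |g^{(j)}|\ge b\}$ has length at most $C(\epsilon/b)^{1/j}$. The usual statement is applied to each of the boundedly many intervals on which $|g^{(j)}|\ge b$.
- **(P2) Vitushkin's bound** (see Friedland and Yomdin, 2013). If $Q$ is a cube of side $r$ and $V=\{x\in Q:|P(x)|\le\epsilon\}$, then $\mathcal N(V,h)\le C[1+(r/h)^{d-1}+h^{-d}\operatorname{vol}V]$.
- **(P3) The Remez inequality** (Brudnyi and Ganzburg, 1973). For the same set, $\operatorname{vol}V\le Cr^d(\epsilon/\sup_Q|P|)^{1/p}$.

We also need two lemmas.

**Lemma A.2.** There is $c_*>0$ with the following property. Let $f\in\mathcal F_K$ and $\Delta(x)\le c_*$, and let $e$ be a unit vector with $x+[0,\frac14]e\subseteq\mathcal X$. Then $|\partial_e^j\Delta(x)|\ge c_*$ for some $1\le j\le p$. If $x+[-\frac14,\frac14]e\subseteq\mathcal X$, this holds for some $1\le j\le k$.

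**Lemma A.3.** Let $g$ be a univariate polynomial of degree at most $p$.

(a) If $g\ge0$ on $[-1,1]$, then $\max_{0\le j\le k}|g^{(j)}(0)|\ge c\max_{0\le j\le p}|g^{(j)}(0)|$.

(b) If $g\ge0$ on $[-1,2]$, then $\max_{t\in\{0,1\}}\max_{0\le j\le m}|g^{(j)}(t)|\ge c\max_{0\le j\le p}|g^{(j)}(0)|$.

*Step 1: a polynomial model.* Put $r=2c_\rho u^{1/\alpha}$. The set $\mathcal S_{u+}$ is a union of at most $K$ compact sets of diameter at most $r$. This proves (a) when $a=\alpha$.

Let $E$ be one of these sets. Choose a cube $Q\subseteq\mathcal X$ of side $r$ containing $E$, fix $x_0\in E$, and put $P=P_{x_0}+u$. Since $\theta>\alpha$, we have $r^\theta=o(u)$. For small $u_1$, (2) therefore gives
$$0\le\Delta\le P\le\Delta+2u\tag{8}$$
at all designs within $2\sqrt d\,r$ of $x_0$. In particular, $0\le P\le3u$ on $E$. Also by (2), the conclusions of Lemma A.2 hold for $P$ at points of $E$, with $c_*/2$ in place of $c_*$.

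*Step 2: the interior class.* Take distinct $x,y\in E$, and write $\rho=\|y-x\|$ and $e=(y-x)/\rho$. Since $E\subseteq[1/4,3/4]^d$ and $r$ is small, (8) shows that $g(t)=P(x+t\rho e)$ is nonnegative on $[-1,2]$. By the two-sided case of Lemma A.2, some derivative of $g$ at $0$ has absolute value at least $c\rho^k$. Lemma A.3(b) gives an endpoint $z\in\{x,y\}$ and an order $0\le j\le m$ with
$$\rho^j|\partial_e^jP(z)|\ge c_1\rho^k.\tag{9}$$

Put $\rho_0=(4u/c_1)^{1/k}$. If $\rho\ge\rho_0$, then $j=0$ is impossible, because $P(z)\le3u$. For $\alpha<4$ we have $m=0$ and $k=2$, so $\operatorname{diam}E\le\rho_0=Cu^{1/2}$. This proves (a), (b) and (c) in that case.

Now let $\alpha\ge4$. For $x,y\in E$, write $x\to y$ if $\rho<\rho_0$, or if (9) holds with $z=y$ and some $1\le j\le m$. Every pair satisfies $x\to y$ or $y\to x$. Hence
$$(\operatorname{vol}E)^2\le2\int_E\operatorname{vol}\{y\in E:x\to y\}\,dx.\tag{10}$$

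Fix $x$, a unit vector $e$ and a scale $s\ge\rho_0$. Suppose that $y=x+te\in E$, $t\in[s,2s]$ and $x\to y$. Then $|P(y)|\le3u$ and $|\partial_e^jP(y)|\ge c_1s^{k-j}$ for some $1\le j\le m$. By (P1), such values of $t$ have total length at most
$$C\sum_{j=1}^ms\,(u/s^k)^{1/j}\le Cs\,(u/s^k)^{1/m},$$
where we used that $u/s^k$ is bounded. Polar coordinates about $x$ and (10) now give
$$\operatorname{vol}E\le C\rho_0^d+C\sum_{s}s^d(u/s^k)^{1/m},$$
with $s$ ranging over $\rho_0,2\rho_0,4\rho_0,\dots$ up to $r$.

The summands form a geometric sequence with $O(\log(1/u))$ terms, and its ratio equals one only if $dm=k$. At $s=\rho_0$ the summand has order $u^{d/k}$. At $s\asymp r$ it has order $u^{d/\alpha+(\alpha-k)/(\alpha m)}$. This proves (b) for $\mathcal F_K^\circ$.

*Step 3: the full class.* For $x\in E$ and $i=1,2$, let $s_i$ be the distance from $x$ to the nearer face of $Q$ orthogonal to $e_i$. We may ignore the null set where $s_i=0$.

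The polynomial $g(t)=P(x+ts_ie_i)$ is nonnegative on $[-1,1]$. The one-sided case of Lemma A.2 applies to $e_i$ or to $-e_i$, so some derivative of $g$ at $0$ has absolute value at least $cs_i^p$. By Lemma A.3(a),
$$s_i^j|\partial_{e_i}^jP(x)|\ge c_2s_i^p\quad\text{for some }0\le j\le k.$$

On a line parallel to $e_i$, the points of $E$ with $s_i\in[s,2s]$ therefore have length at most $Cs(u/s^p)^{1/k}$. Indeed, if $c_2s^p\le4u$, this follows from the trivial bound $2s$. Otherwise $j=0$ is impossible, and (P1) applies as in Step 2.

The part of $E$ where $s_2\le s_1\in[s,2s]$ projects along $e_1$ to a set of measure at most $4sr^{d-2}$. The part where $s_1\le s_2$ is symmetric. Summing over $s=r/2,r/4,\dots$ and using $p/k\le3/2$, we obtain
$$\operatorname{vol}E\le Cr^{d-2}u^{1/k}\sum_ss^{2-p/k}\le Cr^{d-p/k}u^{1/k}\le Cu^\gamma .$$
This proves (b) for $\mathcal F_K$.

*Step 4: covering numbers.* By (8), $E\subseteq\{x\in Q:|P(x)|\le3u\}\subseteq\mathcal S_{(3u)+}$. Apply (P2) to the middle set and (b) at level $3u$, decreasing $u_1$ if necessary. This proves (c) whenever $a=\alpha$.

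*Step 5: level bands.* Let $U$ be the set in (d). Let $Q\subseteq\mathcal X$ be any cube of side $s\in[h,1/2]$ containing a point $x\in U$. By (2),
$$|P_x-\tau|\le\lambda h^\nu+Cs^\theta\le Cs^\theta\quad\text{on }U\cap Q.$$
By Lemma A.2, $P_x-\tau$ has a derivative at $x$, of order between $1$ and $p$, with absolute value at least $c_*$. Rescaling $Q$ and using the equivalence of norms on polynomials gives $\sup_Q|P_x-\tau|\ge cs^p$.

By (P3), the subset of $Q$ where $|P_x-\tau|\le Cs^\theta$ has volume at most $Cs^{d-1}s^{\theta/p}$. Put $s'=\max\{h,s^{\theta/p}\}$. By (P2), $U\cap Q$ is covered by $C(s/s')^{d-1}$ cubes in $\mathcal X$ of side $s'$.

Start from the cover in (a), by $K$ cubes of side $s_0=Cu^{1/a}\le1/2$. If $s_0\le h$, we are done. Otherwise iterate $s\mapsto s'$. Since $\theta/p>1$, the side reaches $h$ after $J=O(\log\log(4/h))$ steps. The ratios telescope, so the final cover has at most $KC^J(s_0/h)^{d-1}$ cubes. This proves (d). ∎

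### A.6 Proof of Theorem 5.2

Work on the event (4). Stopping a procedure when it exceeds the bound proved below makes its budget deterministic and changes nothing on this event.

(a) If $D_l$ contains a maximizer, then $|\widehat\Delta_l-\Delta|\le\varepsilon_l$ on $D_l$. That maximizer is then unresolved, since $0\in\mathcal T$. By induction the error bound holds at every level, so $I_\tau\subseteq\mathcal S_\tau\subseteq O_\tau$.

If $\tau\in\mathcal T$ and $x\in O_\tau\setminus I_\tau$, then $x$ is unresolved at level $l(x)$. This forces $l(x)=L$, and so $|\Delta(x)-\tau|\le2\varepsilon_L\le\eta$. Thus (1) holds.

Each cube of $D_{l+1}$ has side $h=2^{-l-1}$ and meets the set $\{\operatorname{dist}(\Delta,\mathcal T)\le2\varepsilon_l\}$. This set lies in $\mathcal S_{u+}$ with $u=T+Ch^\nu$. Take $T_0\le u_1/2$. If $u>u_1$, then $h\ge c$ and the number of cubes is bounded.

Otherwise apply Theorem 5.1(c) when $\mathcal T=[0,T]$, and Theorem 5.1(d) at $\tau=0$ and $\tau=T$ when $\mathcal T=\{0,T\}$. Since $\nu>a$ and $\nu\gamma>d$, the number of cubes is
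$$\widetilde O\big(1+(T^{1/a}/h)^{d-1}+T^\gamma h^{-d}\big),$$
and the last term is absent for $\mathcal T=\{0,T\}$. Each fit costs $\widetilde O(h^{-2\nu}L_\delta)$. Summing over dyadic $h\ge2^{-L}\asymp\eta^{1/\nu}$ proves (a).

(b) We have $H\le\kappa$, so the cube in step 2 exists for small $\kappa$. In step 1, the unresolved points at side $h$ have gap $O(h^\nu)$. By (5) they occupy boundedly many cubes. That step therefore costs $\widetilde O(H^{-2\nu}L_\delta)$, as does the final fit. For $i=2$ only one fit is made, so $N_0=(q+1)^d$ suffices and the cost is $O(H^{-2\nu}L_\delta)$. In both cases $H^{-2\nu}\asymp\Psi_i$.

We have $\Delta(z)\le H^\nu\le H^a$ and $2T\le2H^a$. Applying (5) with $u=2H^a$ shows that $\mathcal S_{(2T)+}\subseteq Q$. Put $\xi=\widehat f_Q-f$. By (4), its derivative of order $i$ has norm at most
$$\epsilon=C\kappa^{\nu-i}\eta\,T^{-i/a}$$
on $Q$. Choose $\kappa$ so that $C_1^i\epsilon\le\frac14\eta\,T^{-i/a}$. We claim that
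$$|\widehat\Delta-\Delta|\le\tfrac\eta4\max\{1,\Delta/T\}\quad\text{on }Q.\tag{11}$$

For $i=1$, let $\widehat x$ maximize $\widehat f_Q$ on $Q$. Then
$$\Delta(\widehat x)\le\xi(\widehat x)-\xi(x^\star)\le C_1\epsilon\,\Delta(\widehat x)^{1/a},$$
which implies $\Delta(\widehat x)\le T$. For $x\in Q$,
$$\xi(x^\star)-\xi(x)\le\widehat\Delta(x)-\Delta(x)\le\xi(\widehat x)-\xi(x).$$
By (5), both outer terms have absolute value at most $C_1\epsilon\max\{T,\Delta(x)\}^{1/a}$. This gives (11).

For $i=2$, the maximizer is interior, so $\nabla f(x^\star)=0$. Hence $\Delta-\widehat\Delta$ is the first-order Taylor remainder of $\xi$ at $x^\star$. Its absolute value is at most $\epsilon\|x-x^\star\|^2\le C_1^2\epsilon\,\Delta(x)^{2/a}$. Since $a\ge2$, this also gives (11).

If $\Delta(x)\le2T$, then $x\in Q$ and $|\widehat\Delta(x)-\Delta(x)|\le\eta/2$. If $\Delta(x)>2T$, then either $x\notin Q$ or $\widehat\Delta(x)\ge\frac{15}{16}\Delta(x)>T+\eta/2$, so $x$ lies in no $O_\tau$ with $\tau\le T$. Therefore (1) holds for all $\tau\in(0,T]$. ∎

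## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 2.1

Let $e_\omega(x)=e^{\mathrm i\omega\cdot x}$. On $Q$, for $|\beta|\le2$,
$$|\partial^\beta(e_\omega-\Pi_Qe_\omega)|\le Ch^{-|\beta|}\min\{(h\|\omega\|)^{q+1},(h\|\omega\|)^2\}.$$
For $h\|\omega\|\le1$, this follows by subtracting the Taylor polynomial of degree $q$, which $\Pi_Q$ reproduces. Otherwise, bound the two terms separately.

Extend $f$ to $H^{\nu+d/2}(\mathbb R^d)$ with comparable norm, and apply Fourier inversion and the Cauchy–Schwarz inequality. The claim follows from
$$\int\min\{(h\|\omega\|)^{2q+2},(h\|\omega\|)^4\}\,\|\omega\|^{-2\nu-d}\,d\omega=Ch^{2\nu},$$
where the integral converges because $2<\nu<q+1$. ∎

### B.2 Proof of Lemma A.1

By (1), the event $\{z_j\in I_{\tau_j}\}$ has probability at least $1-\delta$ under $f_0$ and at most $\delta$ under $f_j$. Let $N_j$ count the evaluations in $\{f_j\ne f_0\}$. Data processing and the chain rule for relative entropy give
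$$(1-2\delta)\log\frac{1-\delta}{\delta}\le\operatorname{KL}(\mathbb P_0,\mathbb P_j)\le\frac{b^2}{2\sigma^2}\,\mathbb E_0N_j.$$
The left side is at least $cL_\delta$. Sum over $j$ and use disjointness. ∎

### B.3 Proof of Lemma A.2

Let $r\le1/4$ be a small constant, and put $c_*=r^\theta$. Suppose that $|\partial_e^j\Delta(x)|\le c_*$ for all $0\le j\le p$. Then (2) gives $\Delta(x+te)\le Cr^\theta$ for $0\le t\le r$, with $C$ independent of $r$.

In the two-sided case, suppose the same only for $j\le k$. The only possible remaining order is the odd number $p=k+1$, and its term cancels in the sum. Thus
$$\Delta(x+te)+\Delta(x-te)\le Cr^\theta .$$
Both summands are nonnegative, so again $\Delta(x+te)\le Cr^\theta$.

In either case $\mathcal S_{u+}$, with $u=Cr^\theta\le u_0$, contains a segment of length $r$. The covering condition then gives $r\le2Kc_\rho(Cr^\theta)^{1/\alpha}$. Since $\theta>\alpha$, this is false for a sufficiently small fixed $r$. ∎

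### B.4 Proof of Lemma A.3

By homogeneity and compactness, it suffices to show that the left side vanishes only for $g=0$. An interior zero of a nonzero nonnegative polynomial has even multiplicity.

In (a), if the left side vanishes, then $g$ has a zero of multiplicity at least $k+1$, hence at least $k+2$. Since $k+2>\alpha\ge p$, we get $g=0$.

In (b), if the left side vanishes, then $g$ has two zeros, each of multiplicity at least $m+2$. Since $2m+4=4\lfloor\alpha/4\rfloor+4>\alpha\ge p$, again $g=0$. ∎
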